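# Exact Dual Bounds on Cones for Convexly Constrained All-Quadratic Programs with Quadratic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a quadratic objective and convex quadratic constraints, Nowak used redundant constraints to close the duality gap near a local minimizer, provided that the objective is convex along the extended tangent space. We extend this theorem to every minimizer with quadratic growth. Neither strict complementarity nor uniqueness of the multipliers is required. Suppose that the objective has $r$ negative eigenvalues on that space and that its growth constant, measured against its concave part, exceeds $\beta>0$. Then an explicit neighborhood of the minimizer is the union of $N(r,\beta)$ polyhedra with zero duality gap. Here $N(r,\beta)$ is the least number of circular cones of half-angle $\arctan\sqrt\beta$ that cover $\mathbb R^r$. For $\beta<1$ this count is exactly optimal in the worst case, even if one admits finitely many quadratic constraints derived by products and sums of squares of any degree. Under cubic growth, no finite number of polyhedra need suffice for such bounds. We also obtain optimality cuts and a branch-and-bound method. On compact feasible sets, with tight bounds and an exact local search, the method is finite for almost every linear term of the objective.

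**AMS subject classification:** 90C20, 90C26, 90C46

**Key words:** Global optimization, Lagrangian relaxation, Optimality cuts, Quadratic growth, Conical subdivision, Sphere covering

## 1. Introduction

The subject of this paper is the all-quadratic program

$$
\text{(Q)}\qquad \begin{array}{ll}\text{global minimize} & q_0(x)\\ \text{subject to} & q_i(x)\le 0,\quad i\in I,\end{array}
$$

where $I$ is finite, $q_i(x)=\frac12x^TA_ix+b_i^Tx+c_i$ on $\mathbb R^n$, and $q_i$ is convex for $i\in I$. Linear equations count as pairs of inequalities. The feasible set $\Omega$ is assumed to be nonempty. A point $x^*\in\Omega$ has *growth of order* $\rho$ if, for some $c>0$,

$$q_0(x)\ge q_0(x^*)+c|x-x^*|^\rho\quad\text{for all }x\in\Omega\text{ near }x^*.$$

The case $\rho=2$ is *quadratic growth*.

A branch-and-bound (B&B) method with zero tolerance needs exact bounds on the sets that contain a global minimizer. Nowak [10, Theorem 1] obtained such a bound near a local minimizer $x^*$ by Lagrangian relaxation with redundant constraints. He assumes that $A_0$ is positive semidefinite on the extended tangent space $T^+$. This assumption ignores the curvature of the constraints and the restrictions imposed by constraints with zero multiplier. For example, it fails for every $b$ when $-|x|^2+b^Tx$ is minimized over a ball of dimension at least two.

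We allow any number $r$ of negative eigenvalues on $T^+$. Let $D$ be an $r\times n$ matrix such that $q_0+|D(x-x^*)|^2$ is convex along $T^+$. Suppose that $q_0(x)-q_0(x^*)\ge\gamma|D(x-x^*)|^2$ on $\Omega$ near $x^*$. Quadratic growth always provides such a $\gamma>0$. We prove three results.

- For $0<\beta<\gamma$, an explicit neighborhood of $x^*$ is the union of $N(r,\beta)$ polyhedra with exact dual bounds (Theorem 1). This number does not depend on $n$, on the number of constraints, or on their degeneracy. The case $r=0$ contains Nowak's theorem and closes a gap in its semidefinite case.
- For $0<\beta<1$, the number $N(r,\beta)$ cannot be lowered even by one (Theorem 2). This holds for all polyhedral coverings and all finite lists of *derivable* constraints, a wide class defined in Section 5.
- Growth of any order below three suffices for a finite covering (Lemma 2). With derivable constraints, growth of order three does not (Theorem 3).

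The closest later result we know is due to Qu, Sun and Xu [11, Theorem 2]. For linear constraints, they compute a cut at the exact objective level by semidefinite programming. They require a nondegenerate Karush–Kuhn–Tucker point with positive definite reduced Hessian, and they note that the degenerate case contains copositivity testing. For linear constraints, finiteness can also be reached by branching on complementarity [6].

For nonlinear constraints, Nie [9] proved finite convergence of Lasserre's hierarchy under an archimedean condition, linear independence, strict complementarity and second order sufficiency. Theorem 1 applies to minimizers at which that hierarchy has no exact certificate of any degree. The exclusion regions of [14] rest on uniqueness tests of Krawczyk type, and the box counts of [8] concern a positive tolerance.

Several of our tools are classical. Redundant constraints go back to Shor [16] and to the reformulation-linearization technique (RLT) [15]. Conical subdivision goes back to Tuy [18]. Vavasis [19], among others, subdivides only the concave variables to obtain approximate solutions. Certificates of low degree on separate pieces appear in [5] for copositive matrices and in [1] for polynomials. What we add is exactness at degenerate minimizers with curved constraints, together with the exact worst-case number of pieces.

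Section 2 describes the B&B method and Section 3 the dual bounds. The main theorem and the cuts are in Section 4. Section 5 proves the two negative results, and Section 6 concludes.

## 2. Branch-and-Bound with a Cut Test

### 2.1. BASIC OPERATIONS

In this section $\Omega$ is compact. We write $q^*(S):=\inf\{q_0(x):x\in\Omega\cap S\}$ and $q^*:=q^*(\mathbb R^n)$. The first three of the following notions come from [10].

*Lower bounds.* A bound $\mu(S)\le q^*(S)$ is *tight* if, along nested boxes shrinking to a point $\hat x$, it tends to $q_0(\hat x)$ when $\hat x\in\Omega$ and to $\infty$ otherwise. Dual bounds with quadratic box constraints are tight [10, Lemma 4].

*Local search.* A heuristic $F(S)\in\mathbb R^n$ is *exact* if each global minimizer $x^*$ has a neighborhood such that $F(S)=x^*$ for all boxes $S$ in it.

*Optimality cuts.* An optimality cut at $x\in\Omega$ is a closed half-space $H$, or $H=\mathbb R^n$, with $x\in\operatorname{int}H$ and $q^*(H)=q_0(x)$.

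*Cut test.* A routine $\mathrm{Cut}(x,k)$ returns either nothing or an optimality cut at $x$. It is *complete at* $x$ if it returns a cut for all large $k$. We construct one in Section 4.3.

### 2.2. THE ALGORITHM

**ALGORITHM 1.** Let $\mathcal P$ consist of one box containing $\Omega$, and put $q_{opt}=\infty$. For $k=1,2,\dots$, while $\mathcal P\neq\emptyset$:

1. Select $S\in\mathcal P$ with least $\mu(S)$.
2. If $x=F(S)$ is feasible, replace $q_{opt}$ by $\min\{q_{opt},q_0(x)\}$, call $\mathrm{Cut}(x,k)$, and store any cut returned.
3. Replace $S$ by its two halves, bisecting a longest edge.
4. Delete every box $S'$ that lies in a stored cut or satisfies $\mu(S')\ge q_{opt}$.

**PROPOSITION 1.** *Let $\mu$ be tight, $F$ exact, and the cut test complete at every global minimizer. Then Algorithm 1 stops after finitely many iterations with $q_{opt}=q^*$.*

*Proof.* We adapt the argument of [10, Proposition 1]. Deleted boxes satisfy $q^*(S')\ge q_{opt}$. Hence a box containing a global minimizer remains as long as $q_{opt}>q^*$. This gives correctness on termination. Together with step 4, it also shows that $\mu(S)\le q^*$ for every selected box.

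An infinite run would contain a nested sequence of selected boxes shrinking to a point $\hat x$. By tightness, $\hat x$ is a global minimizer. So a cut at $\hat x$ is eventually stored. Late members of the sequence lie in this cut and are deleted before they can be selected, a contradiction. □

## 3. Lagrangian Bounds

### 3.1. NOTATION

We assume from now on that some $x^\circ$ satisfies $q_i(x^\circ)<0$ for all $i\in I$. Every problem (Q) can be brought into this form. Restrict the variables to the affine hull of $\Omega$, and take $x^\circ$ in the relative interior of $\Omega$. A constraint with $q_i(x^\circ)=0$ vanishes on $\Omega$ by convexity. It therefore vanishes on the affine hull and can be dropped. All dual bounds are formed after this elimination.

For a unit vector $u\in\mathbb R^r$ and $\beta\ge0$, let

$$K(u,\beta):=\{y\in\mathbb R^r:\ |y|\le\sqrt{1+\beta}\;u^Ty\}.$$

For $\beta>0$, let $N(r,\beta)$ be the least number of these cones that cover $\mathbb R^r$, and put $N(0,\beta):=1$. Thus $N(1,\beta)=2$ and $N(2,\beta)=\lceil\pi/\arctan\sqrt\beta\rceil$. For fixed $r\geq1$, the usual volume estimate shows that $N(r,\beta)$ has order $\beta^{-(r-1)/2}$ as $\beta\to0$.

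### 3.2. REDUNDANT CONSTRAINTS

Let $\mathcal G$ be a finite list of polynomials of degree at most two that are nonnegative on $\Omega\cap S$. We always include $-q_i$ for $i\in I$. The dual bound is

$$\Psi(\mathcal G):=\sup_{\alpha\ge0}\ \inf_{x\in\mathbb R^n}\Big(q_0(x)-\sum_{g\in\mathcal G}\alpha_g\,g(x)\Big)\le q^*(S).$$

**LEMMA 1.** *(i) If $q_0-c=\sigma+\sum_g\alpha_gg$ with $\alpha\ge0$ and $\sigma\ge0$ on $\mathbb R^n$, then $\Psi(\mathcal G)\ge c$.*

*(ii) Let $\langle\cdot\rangle$ be the mean under a probability measure with finite support in $\mathbb R^n$. If $\langle g\rangle\ge0$ for all $g\in\mathcal G$, then $\Psi(\mathcal G)\le\langle q_0\rangle$.*

*Proof.* In (i), the Lagrangian for the given $\alpha$ equals $c+\sigma$. In (ii), the infimum of any Lagrangian is at most its mean, which is at most $\langle q_0\rangle$. □

## 4. Exact Bounds and Optimality Cuts

### 4.1. ASSUMPTIONS

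Fix $x^*\in\Omega$, put $d:=x-x^*$, and let $\mathcal A$ be the set of active indices. Write

$$q_0(x)=q_0(x^*)+\ell(d)+P_0(d),\qquad q_i(x)=-s_i(d)+P_i(d)\quad(i\in\mathcal A),$$

with linear forms $\ell,s_i$ and $P_i(d)=\frac12d^TA_id$. The set of multipliers is

$$\Lambda:=\Big\{\lambda\in\mathbb R^{\mathcal A}_+:\ \ell=\sum_i\lambda_is_i\Big\}.$$

It is compact, because $s_i(x^\circ-x^*)>0$ for $i\in\mathcal A$. By Slater's condition it is nonempty when $x^*$ is a local minimizer. For $\lambda\in\Lambda$, put $P_\lambda:=\sum_i\lambda_iP_i$, which is positive semidefinite.

Given $\lambda^*\in\Lambda$, let $\mathcal B:=\{i:\lambda_i^*>0\}$ and

$$T:=\{d:s_i(d)\ge0,\ i\in\mathcal A\},\qquad C:=\{d\in T:\ell(d)=0\},$$
$$T^+:=\{d:s_i(d)=0,\ i\in\mathcal B\}.$$

Then $\ell\ge0$ on $T$, and $C\subset T^+$.

**ASSUMPTION 1.** *There are $\lambda^*\in\Lambda$, a matrix $D\in\mathbb R^{r\times n}$ with $r\ge0$, and $\gamma>0$ such that*

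*(a) $P_0(d)+|Dd|^2\ge0$ for all $d\in T^+$;*

*(b) $\varphi(d):=P_0(d)+\max_{\lambda\in\Lambda}P_\lambda(d)\ge\gamma|Dd|^2$ for all $d\in C$.*

For $r=0$, condition (a) implies (b), and we recover Assumption 2 of [10]. In general the maximizing multiplier depends on $d$. Even under quadratic growth, a single multiplier need not serve for all directions [2].

The next lemma is a form of the classical second order necessary condition [3, 4].

**LEMMA 2.** *(i) If $\gamma>0$ and $q_0(x)-q_0(x^*)\ge\gamma|Dd|^2$ on $\Omega$ near $x^*$, then (b) holds.*

*(ii) If $x^*$ has growth of order $\rho<3$, then for every $D$ condition (b) holds with some $\gamma>0$. In particular, Assumption 1 holds for every $\lambda^*\in\Lambda$, with $r$ equal to the number of negative eigenvalues of $P_0$ on $T^+$.*

*Proof.* In both cases $x^*$ is a local minimizer, so $\Lambda\ne\emptyset$. Let $e\in C$. Linear programming duality gives

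$$\max_{\lambda\in\Lambda}P_\lambda(e)=\min\{\ell(z):\ s_i(z)\ge P_i(e),\ i\in\mathcal A\}.\tag{1}$$

Take an optimal $z$ and put $x(\tau):=x^*+\tau e+\tau^2z+c\tau^3(x^\circ-x^*)$. For $i\in\mathcal A$ and $\tau>0$,

$$q_i(x(\tau))\le\tau^3\big(e^TA_iz-c\,s_i(x^\circ-x^*)\big)+O(\tau^4).$$

So for a large fixed $c$, the point $x(\tau)$ is feasible for all small $\tau>0$. Moreover,

$$q_0(x(\tau))-q_0(x^*)=\tau^2\varphi(e)+O(\tau^3).$$

Dividing by $\tau^2$ and letting $\tau\to0$ proves (i).

In case (ii), the same expansion forces $\varphi(e)>0$ for $e\in C\setminus\{0\}$. Since $\varphi$ is continuous and homogeneous of degree two, (b) follows by compactness. Diagonalizing $P_0$ on $T^+$ gives a matrix $D$ that satisfies (a) and has the stated number of rows. □

### 4.2. THE MAIN THEOREM

Under (a) there are a positive semidefinite form $G$ and linear forms $h_i$ with

$$P_0(d)+|Dd|^2=G(d)-\sum_{i\in\mathcal B}s_i(d)h_i(d).\tag{2}$$

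To see this, write the left side as $d^TEd$ with $E$ symmetric. Let $\Pi$ be the orthogonal projection onto $T^+$, and put $G(d):=(\Pi d)^TE\,\Pi d$. There are fixed vectors $v_i$ with $d-\Pi d=\sum_{i\in\mathcal B}s_i(d)v_i$. Then (2) holds with $h_i(d):=-v_i^TE(d+\Pi d)$.

Fix any decomposition (2). By Hoffman's error bound for linear systems [7], there is $\chi\geq0$ with $\operatorname{dist}(d,C)\le\chi\,\ell(d)$ for all $d\in T$. Choose $L\geq0$ with $G(d)+P_\lambda(d)\le L^2|d|^2$ for all $d$ and all $\lambda\in\Lambda$. Put

$$M:=\chi\big(L+\sqrt{1+\gamma}\,\|D\|_2\big).$$

We use the minimax theorem [17] in the following form. If $X$ is compact and convex, $Y$ is convex, and $f$ is continuous, concave on $X$ and convex on $Y$, then $\max_X\inf_Yf=\inf_Y\max_Xf$.

The key step is that one multiplier does suffice for each direction in $\mathbb R^r$, whatever the dimensions of $C$ and $\Lambda$.

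**LEMMA 3.** *Let Assumption 1 hold, let $u\in\mathbb R^r$ be a unit vector, and put $t(d):=u^TDd$. There are $\lambda\in\Lambda$, $\nu\in\mathbb R_+^{\mathcal A}$ and a linear form $p$ such that, on $\mathbb R^n$,*

$$p^2\le G+P_\lambda,\qquad p+M\ell-\sqrt{1+\gamma}\;t=\sum_{i\in\mathcal A}\nu_is_i.\tag{3}$$

*Proof.* Let $Y:=\{e\in C:t(e)=1\}$. For $e\in Y$, equation (2), the inclusion $C\subset T^+$ and condition (b) give

$$\max_{\lambda\in\Lambda}(G+P_\lambda)(e)=\varphi(e)+|De|^2\ge(1+\gamma)|De|^2\ge1+\gamma.$$

The function $(G+P_\lambda)(e)$ is affine in $\lambda$ and convex in $e$. By the minimax theorem, some $\lambda\in\Lambda$ satisfies $G+P_\lambda\ge1+\gamma$ on all of $Y$. If $Y$ is empty, take any $\lambda\in\Lambda$.

Write $(G+P_\lambda)(d)=|Rd|^2$, so that $\|R\|_2\le L$. By homogeneity,

$$\sqrt{1+\gamma}\;t(e)\le|Re|\qquad\text{for all }e\in C.$$

For $d\in T$, let $e$ be its nearest point in $C$. Then

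$$\sqrt{1+\gamma}\;t(d)\le|Rd|+\big(L+\sqrt{1+\gamma}\,\|D\|_2\big)|d-e|\le|Rd|+M\ell(d).$$

Since $|Rd|=\max_{|\xi|\le1}\xi^TRd$, a second use of the minimax theorem gives one $\xi$ with $|\xi|\le1$ such that

$$\xi^TRd+M\ell(d)-\sqrt{1+\gamma}\;t(d)\ge0\qquad\text{for all }d\in T.$$

Put $p(d):=\xi^TRd$. Farkas' lemma now provides $\nu$. □

**THEOREM 1.** *Let $x^*$ satisfy Assumption 1, and let $0\le\beta<\gamma$. If $r\ge1$, put*

$$\theta:=\sqrt{\frac{1+\beta}{1+\gamma}},\qquad\omega:=\frac{\theta^2M^2}{1-\theta}.$$

*If $r=0$, put $\theta:=\omega:=0$. Define $\eta_i:=h_i+\omega\lambda_i^*\ell$ and the polyhedral neighborhood*

$$W:=\{x:\ \eta_i(x-x^*)\le(1-\theta)\lambda_i^*,\ i\in\mathcal B\}$$

*of $x^*$.*

*(i) Let $x^*\in S\subset W$. If $r\ge1$, suppose that $D(S-x^*)\subset K(u,\beta)$ for a unit vector $u$. Put $\delta_i(S):=\sup_{x\in S}\eta_i(x-x^*)$. Then the constraints*

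$$s_i(d)\ge0,\qquad s_i(d)\big(\delta_i(S)-\eta_i(d)\big)\ge0,\qquad i\in\mathcal B,\tag{4}$$

$$s_i(d)\,u^TDd\ge0,\qquad i\in\mathcal A,\tag{5}$$

$$(1+\beta)(u^TDd)^2-|Dd|^2\ge0\tag{6}$$

*hold on $\Omega\cap S$, where (5) and (6) are omitted if $r=0$. If $\mathcal G$ includes them, then the dual optimum is attained and*

$$\Psi(\mathcal G)=q^*(S)=q_0(x^*).$$

*(ii) If $\beta>0$, then $W$ is the union of $N(r,\beta)$ polyhedra to which (i) applies.*

*Proof.* (i) Convexity of the constraints gives $s_i(d)\ge P_i(d)\ge0$ on $\Omega$. Hence (4)–(6) hold on $\Omega\cap S$. Since $\delta_i(S)\le(1-\theta)\lambda_i^*$, the polynomial

$$Z:=\sum_{i\in\mathcal B}s_i\big((1-\theta)\lambda_i^*-\eta_i\big)=(1-\theta)\ell-\omega\ell^2-\sum_{i\in\mathcal B}s_ih_i$$

is a nonnegative combination of the constraints (4).

If $r=0$, then (2) gives $q_0-q_0(x^*)=G+Z$, and Lemma 1(i) applies.

Let $r\ge1$, and take $t,\lambda,\nu,p$ from Lemma 3. Define the linear forms

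$$a:=\sqrt{1+\beta}\;t,\qquad m:=\theta(p+M\ell).$$

By (3), $m-a=\theta\sum_i\nu_is_i$. So $2a(m-a)$ is a nonnegative combination of the constraints (5). Convexity of the square gives

$$m^2=\Big(\theta p+(1-\theta)\frac{\theta M\ell}{1-\theta}\Big)^2\le\theta p^2+\omega\ell^2\le\theta(G+P_\lambda)+\omega\ell^2.$$

Therefore

$$\sigma:=(1-\theta)G+\big[\theta(G+P_\lambda)+\omega\ell^2-m^2\big]+(m-a)^2$$

is nonnegative on $\mathbb R^n$. We claim that

$$q_0-q_0(x^*)=\sigma+\theta\sum_{i\in\mathcal A}\lambda_i(-q_i)+Z+2a(m-a)+\big(a^2-|Dd|^2\big).\tag{7}$$

Indeed, $\sum_i\lambda_i(-q_i)=\ell-P_\lambda$ and $(m-a)^2+2a(m-a)+a^2=m^2$. The right side of (7) thus reduces to $\ell+G-\sum_is_ih_i-|Dd|^2$, which equals $\ell+P_0$ by (2).

The last term of (7) is the constraint (6). Lemma 1(i) gives $\Psi(\mathcal G)\ge q_0(x^*)\ge q^*(S)$. Hence equality holds, and the multipliers just constructed are optimal.

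(ii) For $r=0$, take $W$ itself. Otherwise let $K(u_1,\beta),\dots,K(u_N,\beta)$ be a minimal covering of $\mathbb R^r$, and put

$$S_j:=\{x\in W:\ u_j^TDd\ge u_k^TDd\text{ for all }k\}.$$

These polyhedra contain $x^*$ and cover $W$. For $x\in S_j$,

$$|Dd|\le\sqrt{1+\beta}\,\max_ku_k^TDd=\sqrt{1+\beta}\,u_j^TDd.\qquad\square$$

**REMARK 1.** Theorem 1 of [10] uses $\hat\tau\ge0$ such that $P_0+\frac12\sum_{i\in\mathcal B}\hat\tau_is_i^2$ is positive semidefinite. Given such a $\hat\tau$, take $r=0$ and $h_i=\frac12\hat\tau_is_i$. Up to scaling, (4) then consists of the constraints (10) and (11) of [10]. The set $W=\{x:\hat\tau_is_i(d)\le2\lambda_i^*,\ i\in\mathcal B\}$ contains the region $S_{\hat\tau}$ found there.

The existence of $\hat\tau$, asserted in [10, Lemma 8], can fail when $P_0$ is only semidefinite on $T^+$. Our theorem also covers this case.

**EXAMPLE 1.** Minimize $x_1(1-x_3)+x_2(1+x_3)$ over $[0,1]^2\times[-2,2]$, and let $x^*=0$. Here $\lambda^*=(1,1)$, and $P_0$ vanishes on $T^+$, which is the $x_3$-axis. No form $P_0+\tau_1d_1^2+\tau_2d_2^2$ is positive semidefinite. Theorem 1 applies with $r=0$, $G=0$, $h_1=d_3$ and $h_2=-d_3$. It gives an exact bound on $W=\{x:|x_3|\le1\}$.

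**REMARK 2.** If $S$ is a polyhedron, the bound can be formed without knowing $h_i$ or $M$. By Farkas' lemma, (4) and (5) are nonnegative combinations of the $s_i$, $i\in\mathcal A$, and their products with the inequalities defining $S$. These RLT constraints may be used instead.

**REMARK 3.** If $P_0+P_{\lambda^*}$ is positive definite on $T^+$, no subdivision is needed. For $\alpha<1$ close to $1$, the objective $q_0+\alpha\sum_i\lambda_i^*q_i$ satisfies Assumption 1 with $r=0$ and multiplier $(1-\alpha)\lambda^*$. Adding $\alpha\sum_i\lambda_i^*(-q_i)$ to its certificate gives a certificate for $q_0$.

### 4.3. COMPUTING THE CUTS

In this subsection we fix $D$ so that $G:=P_0+|D\,\cdot|^2$ is positive semidefinite on $\mathbb R^n$. Then (a) holds, and we may take $h_i=0$. If $q_0$ is convex, $\mathbb R^n$ is a cut at every feasible point with $\Lambda\neq\emptyset$, so let $r\ge1$.

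Condition (b) can be tested by convex programming. Given $\beta>0$ and a covering of $\mathbb R^r$ by finitely many cones $K(u_j,\beta)$, put

$$\kappa:=\min_j\ \inf_{e,z}\big\{G(e)+\ell(z):\ e\in C,\ u_j^TDe=1,\ P_i(e)\le s_i(z)\ (i\in\mathcal A)\big\},\tag{8}$$

where $\inf\emptyset=\infty$.

**PROPOSITION 2.** *Let $\Lambda\ne\emptyset$ and $\gamma>0$.*

*(i) If (b) holds, then $\kappa\ge1+\gamma$. If $\kappa\ge(1+\beta)(1+\gamma)$, then (b) holds.*

*(ii) If (b) holds, then with $\theta=(1+\gamma)^{-1/2}$ the set*

$$H:=\{x:\ \theta^2M^2\,\nabla q_0(x^*)^T(x-x^*)\le(1-\theta)^2\}$$

*is an optimality cut at $x^*$.*

*Proof.* (i) By (1), minimizing over $z$ in (8) leaves the objective $\varphi(e)+|De|^2$. Since $u_j^TDe=1$ implies $|De|\ge1$, the first claim follows.

For the second claim, let $e\in C$. If $De=0$, then $\varphi(e)\ge G(e)\ge0$. Otherwise choose $j$ with $De\in K(u_j,\beta)$, and scale $e$ so that $u_j^TDe=1$. Then $|De|^2\le1+\beta$, and

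$$\varphi(e)+|De|^2\ge\kappa\ge(1+\gamma)|De|^2.$$

(ii) The set $H$ is the set $W$ of Theorem 1 for $\beta=0$. For $x\in\Omega\cap H$, part (i) of that theorem applies to $S=\{x^*,x\}$ and gives $q_0(x)\ge q_0(x^*)$. □

We can now define $\mathrm{Cut}(x^*,k)$. If $\Lambda\neq\emptyset$, evaluate (8) with $\beta=1/k$. If $\kappa>1+\beta$, choose $\gamma>0$ with $(1+\beta)(1+\gamma)\le\kappa$ and return $H$. In all other cases return nothing.

**COROLLARY 1.** *Let $\Omega$ be compact, $\mu$ tight and $F$ exact. With this cut test, Algorithm 1 is finite whenever all global minimizers have quadratic growth. For fixed $\Omega$ and $A_0$, this growth condition holds for almost every $b_0$.*

*Proof.* At a point with quadratic growth, Lemma 2 and Proposition 2 give $\kappa\ge1+\gamma$ for some $\gamma>0$ independent of $k$. So the test is complete there, and Proposition 1 applies.

The second statement is a standard consequence of Alexandrov's theorem, by which a finite concave function has a second order expansion almost everywhere [13, Chapter 13]. Let $v(b_0)$ be the optimal value as a function of $b_0$, and let $b_0$ be a point with such an expansion. Every minimizer is a supergradient of $v$, so the minimizer is $x^*=\nabla v(b_0)$. For some $c>0$, all $x\in\Omega$ and all small $h$,

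$$q_0(x)+h^Tx\ge v(b_0+h)\ge q_0(x^*)+h^Tx^*-c|h|^2.$$

Taking $h=-\varepsilon(x-x^*)$ with a small fixed $\varepsilon>0$ gives quadratic growth. □

### 4.4. NONCONVEX CONSTRAINTS

An exact penalty and one extra variable extend the result to nonconvex constraints. Let $\Omega':=\{x\in\Omega:q_j(x)\le0,\ j\in J\}$, with finitely many arbitrary quadratics $q_j$. Choose $a>0$ so that all $q_j+a|x|^2$ are convex, and consider

$$\min\big\{q_0(x)+\sigma(z-a|x|^2):\ x\in\Omega,\ a|x|^2\le z,\ q_j(x)+a|x|^2\le z\ (j\in J)\big\}.\tag{9}$$

This is a problem of type (Q). The map $x\mapsto(x,a|x|^2)$ embeds $\Omega'$ in its feasible set and preserves objective values. Lower bounds for (9) are therefore valid for the original problem.

**COROLLARY 2.** *Let $x^*$ have quadratic growth on $\Omega'$. Suppose that $\operatorname{dist}(x,\Omega')\le c_1\max\{0,\max_jq_j(x)\}$ for $x\in\Omega$ near $x^*$. For large $\sigma$, the point $(x^*,a|x^*|^2)$ has quadratic growth in (9). Hence finitely many polyhedra with dual bound $q_0(x^*)$ cover a neighborhood of it.*

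The error bound holds, for instance, under the Mangasarian–Fromovitz condition [12].

*Proof.* Let $(x,z)$ be feasible and close to $(x^*,a|x^*|^2)$, and put $w:=z-a|x|^2\in[0,1]$. A point $\bar x\in\Omega'$ nearest to $x$ satisfies $|x-\bar x|\le c_1w$. With a local Lipschitz constant $c_2$ of $q_0$,

$$q_0(x)+\sigma w-q_0(x^*)\ge c|\bar x-x^*|^2+(\sigma-c_1c_2)w.$$

The distance from $(x,z)$ to $(x^*,a|x^*|^2)$ is $O(|\bar x-x^*|+w)$. This proves quadratic growth for $\sigma>c_1c_2$. Now apply Lemma 2 and Theorem 1. □

## 5. Dual Bounds with a Positive Duality Gap

### 5.1. DERIVABLE CONSTRAINTS

A negative result must restrict the redundant constraints, because the constraint $q_0-q^*\ge0$ always closes the gap [10, Lemma 5].

Let $S$ be a polyhedron. We call a polynomial $g$ of degree at most two *derivable on* $S$ if

$$g=\sum_{J\subset I}p_J\prod_{i\in J}(-q_i),\tag{10}$$

where the $p_J$ are polynomials of any degree that are nonnegative on some polyhedron $X\supset\Omega\cap S$. This class contains:

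- all valid linear inequalities and their pairwise products;
- all quadratic inequalities valid on a polyhedral outer approximation, including (4)–(6);
- all quadratic inequalities with an RLT, Putinar or Schmüdgen certificate of any degree.

We call $S$ *certifiable* if $\Psi(\mathcal G)\ge q^*$ for some finite list $\mathcal G$ of constraints derivable on $S$. At a global minimizer, the polyhedra in Theorem 1(ii) are certifiable.

Both of our examples have variables $x=(v,z)$ and the form

$$\min\big\{z-E_0(v)+z\,c^Tv:\ v\in V,\ z\le1,\ E_j(v)\le z\ (j=1,\dots,m)\big\}.\tag{11}$$

Here $V$ is a polyhedral cone and the $E_j$ are positive semidefinite forms. For a polyhedron $S$, put

$$U(S):=\{v\in V:\ (\tau v,\zeta\tau^2)\in S\text{ for all small }\tau>0\},$$

where $\zeta>0$. Along this arc, an affine function $a_0+a^Tv+bz$ eventually has the sign of the first nonzero entry of $(a_0,a^Tv,b)$, and it vanishes if there is none. Hence $U(S)$ does not depend on $\zeta$, and each arc is eventually inside $S$ or eventually outside it.

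For $v\in V$ and large $\zeta$, the arc is eventually feasible. This has two consequences:

- If $X\supset\Omega\cap S$ is a polyhedron, then $U(X)\supset U(S)$.
- If finitely many polyhedra $S$ cover a neighborhood of $0$ in $\Omega$, then their sets $U(S)$ cover $V$.

**LEMMA 4.** *Suppose that (11) has optimal value $0$. Let $v_1,\dots,v_k\in U(S)$, and let $\pi_l\ge0$ be weights with sum one. If*

$$\max_{j\ge1}\sum_l\pi_lE_j(v_l)<\sum_l\pi_lE_0(v_l),\tag{12}$$

*then $S$ is not certifiable.*

*Proof.* Fix a finite derivable list $\mathcal G$, and put $\langle g\rangle:=\sum_l\pi_l\,g(\tau v_l,\zeta\tau^2)$. For $g\in\mathcal G$,

$$\langle g\rangle=g_0+g_1\tau+(g_2+b_g\zeta)\tau^2+g_3\zeta\tau^3+g_4\zeta^2\tau^4,$$

with coefficients independent of $\tau$ and $\zeta$. Choose $\zeta>0$ strictly between the two sides of (12), such that $g_2+b_g\zeta\ne0$ whenever $b_g\neq0$. We show that $\langle g\rangle\ge0$ for small $\tau>0$.

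Suppose that $b_g=0$. Then the eventual sign of $\langle g\rangle$ is the same for all $\zeta>0$. For large $\zeta$, all the arcs eventually lie in $\Omega\cap S$, where $g\ge0$. So this sign is nonnegative.

Suppose that $b_g\ne0$, and use (10). Intersect $X$ with $V\times(-\infty,1]$ and absorb the linear constraints into the $p_J$, so that $J\subset\{1,\dots,m\}$. The arcs eventually lie in $X$, and $0\in X$. The terms of (10) behave as follows:

- The term with $J=\emptyset$ has nonnegative mean.
- The term with $J=\{j\}$ has mean $p_J(0)\big(\zeta-\sum_l\pi_lE_j(v_l)\big)\tau^2+O(\tau^3)$, and the coefficient of $\tau^2$ is nonnegative.
- All other terms are $O(\tau^4)$.

Thus $\langle g\rangle\ge-O(\tau^3)$. The triple $(g_0,g_1,g_2+b_g\zeta)$ is nonzero, so its first nonzero entry is positive. Hence $\langle g\rangle>0$ for small $\tau$.

Finally, $\langle q_0\rangle=\big(\zeta-\sum_l\pi_lE_0(v_l)\big)\tau^2+O(\tau^3)<0$ for small $\tau$. Lemma 1(ii) gives $\Psi(\mathcal G)<0$. □

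### 5.2. THE NUMBER OF PARTITION SETS

**THEOREM 2.** *Let $r\ge1$ and $0<\beta<1$. There is a problem (Q) with compact $\Omega$ and a unique global minimizer $x^*$ with the following properties.*

*(i) The point $x^*$ has quadratic growth and satisfies Assumption 1 with this $r$ and some $\gamma>\beta$.*

*(ii) Every covering of a neighborhood of $x^*$ in $\Omega$ by certifiable polyhedra has at least $N(r,\beta)$ members.*

*Proof.* There is $\beta'\in(\beta,1)$ with $N(r,\beta')=N(r,\beta)$. Otherwise, letting $\beta'\downarrow\beta$ and passing to limits of the axes would give a covering by fewer than $N(r,\beta)$ cones $K(u,\beta)$.

Choose $\gamma\in(\beta,\beta')$, and define $\varepsilon>0$ by $(1+\varepsilon)(1+\gamma)=1+\beta'$. Let $K(u_1,\varepsilon),\dots,K(u_m,\varepsilon)$ cover $\mathbb R^r$. Consider the following instance of (11), with $v=(y,w)\in\mathbb R^r\times\mathbb R^m$:

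$$\min\big\{z-|y|^2:\ z\le1,\ \ u_j^Ty\le w_j,\ \ (1+\beta')w_j^2\le z\ \ (j=1,\dots,m)\big\}.$$

It is strictly feasible.

(i) At each feasible point, some $j$ has $w_j\ge|y|/\sqrt{1+\varepsilon}$. Hence $z\ge(1+\gamma)|y|^2$, and on $\Omega$ we have

$$q_0\ge\gamma|y|^2,\qquad q_0\ge\frac{\gamma z}{1+\gamma},\qquad|x|^2\le(m+2)z.$$

So $\Omega$ is compact, and $x^*=0$ is the unique minimizer and has quadratic growth. With $Dx=y$, condition (a) is immediate, and (b) follows from Lemma 2(i).

(ii) Write $t_+:=\max\{t,0\}$, and put $v(y):=\big(y,((u_j^Ty)_+)_j\big)\in V$. For a certifiable $S$, let $Y$ be the set of unit vectors $y$ with $v(y)\in U(S)$. The sets $Y$ belonging to a finite covering cover the unit sphere. It therefore suffices to show that each $Y$ lies in one cone $K(u,\beta')$.

By Lemma 4, all $y_1,\dots,y_k\in Y$ and all weights $\pi$ satisfy

$$\max_{|u|=1}\sum_l\pi_l(u^Ty_l)_+^2\ge\frac1{1+\beta'}>\frac12.\tag{13}$$

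We first show that $y_1^Ty_2\ge0$ for $y_1,y_2\in Y$. Otherwise, for any unit vector $u$ and $\xi_l:=(u^Ty_l)_+$,

$$\xi_1^2+\xi_2^2=u^T(\xi_1y_1+\xi_2y_2)\le(\xi_1^2+\xi_2^2)^{1/2}.$$

Thus $\xi_1^2+\xi_2^2\le1$, which contradicts (13) with equal weights.

Now take $y_1,\dots,y_k\in Y$, and let $\bar y=\sum_l\pi_ly_l$ be the point of least norm in their convex hull. Then $y_l^T\bar y\ge|\bar y|^2$ for all $l$, with equality if $\pi_l>0$. For a unit vector $u$, put $\xi_l:=u^Ty_l$ and $\psi:=\sum_l\pi_l\xi_l^2$. Using $y_l^Ty_{l'}\ge0$ and $2\xi_l\xi_{l'}\le\xi_l^2+\xi_{l'}^2$, we obtain

$$\psi^2\le\Big|\sum_l\pi_l\xi_ly_l\Big|^2\le\sum_{l,l'}\pi_l\pi_{l'}\,\xi_l^2\,y_l^Ty_{l'}=\psi\,|\bar y|^2.$$

So $\psi\le|\bar y|^2$ for every $u$, and (13) gives $|\bar y|^2\ge1/(1+\beta')$. Hence all $y_l$ lie in $K(\bar y/|\bar y|,\beta')$.

We have shown that the closed sets $\{u:|u|=1,\ y\in K(u,\beta')\}$, $y\in Y$, have the finite intersection property. By compactness of the sphere they have a common point. □

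Since $N(r,\beta)\ge2$, the set $\mathbb R^n$ is not certifiable in these instances. In particular, $q_0-q^*$ has no Putinar or Schmüdgen representation of any degree, although Theorem 1 gives exact bounds of degree two on $N(r,\beta)$ pieces.

### 5.3. CUBIC GROWTH

**THEOREM 3.** *There is a problem (Q) in five variables, with compact $\Omega$, whose unique global minimizer has growth of order three and has no neighborhood in $\Omega$ that is covered by finitely many certifiable polyhedra.*

*Proof.* For $v\in\mathbb R^4$, let $\Phi=(\Phi_1,\Phi_2,\Phi_3)$ consist of the quadrics of the twisted cubic:

$$\Phi_1=v_1v_3-v_2^2,\qquad\Phi_2=v_2v_3-v_1v_4,\qquad\Phi_3=v_2v_4-v_3^2.$$

In (11), take $V=\mathbb R^4_+$, $c=(1,1,1,1)^T$, $E_0=|v|^2$ and $E_j=|v|^2+\Phi_j$. These forms are positive semidefinite, and the problem is strictly feasible.

We have $v_3\Phi_1+v_2\Phi_2+v_1\Phi_3=0$, and $\Phi(v)=0$ if $v_1=v_2=v_3=0$. So $\max_j\Phi_j\ge0$ on $V$. On $\Omega$, it follows that $w:=z-|v|^2\in[0,1]$ and $|v|\le1$. Hence $|x|\le2|v|+w$, and

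$$q_0\ge w+|v|^3\ge\max\{w,|v|\}^3\ge|x|^3/27.$$

Thus $0$ is the unique minimizer and has cubic growth.

Let finitely many polyhedra cover a neighborhood of $0$ in $\Omega$. Within $V$, membership in their sets $U(S)$ depends only on the signs of finitely many nonzero linear forms. Each of these forms vanishes at no more than three points of the curve $v(t):=(1,t,t^2,t^3)$, $t>0$. Hence one set $U(S)$ contains neighborhoods of two points $v(t)$ and $v(t')$ with $t\neq t'$.

On the curve, $\Phi=0$ and the Jacobian is

$$\Phi'(v(t))=\begin{pmatrix}t^2&-2t&1&0\\-t^3&t^2&t&-1\\0&t^3&-2t^2&t\end{pmatrix}.$$

Its range is the plane orthogonal to $(t^2,t,1)$. The planes for $t$ and $t'$ differ, so together they span $\mathbb R^3$. Choose $e,e'$ with

$$\Phi'(v(t))e+\Phi'(v(t'))e'=-(1,1,1)^T.$$

For small $\varepsilon>0$, the points $v(t)+\varepsilon e$ and $v(t')+\varepsilon e'$ lie in $U(S)$. For each $j$, the values of $\Phi_j$ at these two points have a negative sum. This is (12) with equal weights, so $S$ is not certifiable. □

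## 6. Conclusion

For convex constraints, quadratic growth suffices for exact dual bounds around a minimizer, once the concave directions are divided into cones. Consider the global minimizers that satisfy Assumption 1 with a given $r$ and with $\gamma>\beta$, where $0<\beta<1$. In the worst case, exactly $N(r,\beta)$ certifiable polyhedra are needed around such a point. Growth of any order below three guarantees a finite covering, and growth of order three does not.

As in [10], the constructions use the exact minimizer. The number of pieces depends only on $r$ and $\beta$, but the size of $W$ also depends on the constraints through $\lambda^*$, $\chi$ and $L$. We have not bounded the total number of iterations of Algorithm 1, and we do not know the exact worst-case number of pieces for $\beta\ge1$.
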